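# Two Frequencies Suffice: Recovering Compactly Supported Functions from Almost the Fewest Possible Noiseless Spectrogram Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Perlmutter, Sissouno, Viswanathan and Iwen recover a compactly supported $\mathcal C^k$ function from $n$ spectrogram measurements with error $O(n^{-(k-3)/2})$, under a monotonicity hypothesis on its Fourier coefficients. They suggest that the measurements can be subsampled in frequency. We determine how far this can go for noiseless data when the number of shifts may grow. With one fixed grating, a periodized Gaussian, two adjacent frequencies suffice. For every $f\in L^2(-\pi,\pi)$ and all large $d$, one eigenvector computation on $(4+\epsilon)d$ measurements recovers $f$ up to a global phase, as accurately as its $d$-term partial Fourier series up to a factor depending only on $\epsilon$ and the grating. For $\mathcal C^k$ functions the error is $O(n^{-k})$, with no monotonicity hypothesis. The number of frequencies, the factor $4$ and the exponent $k$ are all optimal. The method is, however, extremely sensitive to noise.**

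***Index Terms*—phase retrieval, spectrogram inversion, instance optimality, theta functions, lower bounds.**

## I. Introduction

When a periodic grating $m$ is moved across a sample $f$ supported in $[-\pi,\pi]$, a detector in the far field records the spectrogram

$$S_mf(\omega,t):=\left|\frac1{2\pi}\int_{-\pi}^{\pi}f(x)m(x-t)e^{-i\omega x}dx\right|^2. \tag{1}$$

In [1], $f$ is approximated from a growing number of integer frequencies $\omega$ and a fixed number of equally spaced shifts $t$. Subsampling in frequency is proposed there as a direction for future work. We ask how few frequencies can be kept, and what this costs in the total number of measurements.

The masks of [1] are trigonometric polynomials, for which finitely many frequencies see only finitely many Fourier coefficients of $f$. We therefore fix $a>0$ and use the positive, real-analytic mask

$$m_a(x):=\sum_{p\in\mathbb Z}e^{-ap^2}e^{ipx}.$$

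We keep only the $2L$ measurements

$$Y_{\omega,\ell}:=S_{m_a}f\left(\omega,\tfrac{2\pi\ell}{L}\right)+\eta_{\omega,\ell},\qquad \omega\in\{0,1\},\quad 0\le \ell<L, \tag{2}$$

where $\boldsymbol\eta$ is real noise. We will show that, when $\boldsymbol\eta=0$, these resolve asymptotically as many Fourier coefficients as any $2L$ phaseless measurements can.

### A. Notation

We write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$, and for the $L^2$ norm with respect to normalized measure on $[-\pi,\pi]$ or on the unit circle. Thus $\|f\|=\|\widehat f\|$. We let
$$\operatorname{dist}(f,g):=\min_\theta\|e^{i\theta}f-g\|.$$
For functions and sequences, $P_M$ is the projection onto the frequencies $|n|\le M$, and $Q_M:=I-P_M$.

For $k\ge1$, let $\mathcal F_k$ be the set of $f\in\mathcal C^k(\mathbb R)$ supported in $[-\pi,\pi]$ with $\|f\|\le1$ and $\|f^{(k)}\|\le1$. A *method* is any map from measurements to a function $f_e$, and its *error* is $\operatorname{dist}(f,f_e)$. The positive constants $C$ and $c$ depend only on $a$ and may change from line to line.

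### B. Main Results

Our first theorem concerns Algorithm 1, which is stated in Section II.

**Theorem 1.** *There is a constant $C_1$, depending only on $a$, with the following property. Let $M\ge2$ and $L\ge 4M+C_1\log L$. Let $f\in L^2(-\pi,\pi)$, and let $\tau$ satisfy*

$$\tau\ge\|f-P_Mf\|+e^{aL^2/8}\|\boldsymbol\eta\|_\infty,\qquad e^{-L}\le\|f\|+\tau\le e^{L}. \tag{3}$$

*Then the output $f_e$ of Algorithm 1 satisfies*

$$\operatorname{dist}(f,f_e)\le C\sqrt{\frac{L}{L-4M}}\;\tau .$$

The second condition in (3) only fixes a rough scale. For a given $f\neq0$, noiseless data and large $L$, one may take $\tau=\|f-P_Mf\|$. The algorithm then competes with the $d=2M+1$ lowest Fourier coefficients using $2L=(4+\epsilon)d$ measurements.

**Remark 1.** *Severe noise amplification is inherent to this mask and these two frequencies, since all noiseless measurements of $e^{-iMx}$ are at most $e^{-2aM^2}$. Theorem 1 describes the information in exact or very precise data. We make no claim of practical robustness.*

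The next theorem shows that Theorem 1 is optimal in several senses.

**Theorem 2.** *Fix $k\ge1$, and suppose there is no noise.*

*(a) For all large $L$ and a suitable $M$, Algorithm 1 has error at most $C\sqrt k\,(4/L)^k$ on $\mathcal F_k$.*

*(b) Any method that uses the moduli of $2L$ linear functionals, chosen in advance, has worst-case error at least $(\frac12-o(1))(4/L)^k$ on $\mathcal F_k$ as $L\to\infty$. If $L<4M-\log_2(2M+1)$, it has error at least $\frac12$ on some $f=P_Mf$ with $\|f\|\le1$.*

*(c) Let $m\ne0$ be any $2\pi$-periodic $\mathcal C^k$ mask. For large $L$, any method that uses all integer frequencies and the $L$ shifts $2\pi\ell/L$ has worst-case error at least $c_{m,k}L^{-k}$ on $\mathcal F_k$, where $c_{m,k}>0$.*

*(d) For any $2\pi$-periodic $L^2$ mask, one integer frequency and all real shifts fail to determine the elements of $\mathcal F_k$ up to a global phase.*

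By (a) and (c), two frequencies give the same order of worst-case error as the entire detector. Finally, we identify the usable sets of frequencies in any number $q$ of variables, with (1) extended in the obvious way.

**Theorem 3.** *Let $\emptyset\ne\Omega\subseteq\mathbb Z^q$. If $\Omega-\Omega$ generates $\mathbb Z^q$ and $m(x)=\prod_j m_a(x_j)$, then the values of $S_mf$ on $\Omega\times\mathbb R^q$ determine every $f\in L^2([-\pi,\pi]^q)$ up to a global phase. Otherwise, no $2\pi$-periodic $L^2$ mask has this property. In particular, the least possible number of frequencies is $q+1$.*

### C. Related Work

The guarantee of [1], and its noise-robust extension [2], assume that local maxima of $|\widehat f(n)|$ decrease with $|n|$. For periodic masks, both give convergence exponents below $k/2$ in the number of measurements. Theorem 2 removes this hypothesis and reaches the exponent $k$. The regimes differ, however: those results use few exposures and many frequencies, and ours do the opposite.

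The closest uniqueness result that we know is due to Wellershoff [3]. It shows that two frequency bins of the Gabor transform determine a bandlimited function in $L^2(\mathbb R)$. The device of reflecting across two lines or circles, which we also use, appears there and in [4], [5]. Our functions are not bandlimited, and we obtain error bounds from finitely many samples. The obstruction we must control comes from elliptic functions, which also supply counterexamples for multi-window sampling [6].

Bodmann and Hammen [7] determine a polynomial with $d$ coefficients from $4d-4$ magnitudes on two circles. Applied to $P_Mf$, this attains the factor $4$ if the measurements may be redesigned for each $M$ so as to ignore $Q_Mf$. In (2) the mask and the frequencies are fixed, and $Q_Mf$ enters every measurement. It can contribute roughly $e^{-aM^2}$ while a retained mode contributes roughly $e^{-2aM^2}$, so we cannot treat it as a small perturbation.

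Pohl, Yang and Boche [8] recover generic compactly supported signals from infinitely many samples at four times the Nyquist rate. Instance optimality in phase retrieval has been studied for sparse vectors in finite dimensions [9], [10]. Our linearization resembles the cross-relation method of blind channel identification [11].

Our main contribution is Theorem 1. The matching lower bounds rest on known ideas. Theorem 2(b) uses the bound of Heinosaari, Mazzarella and Wolf [12]. Theorem 2(c) and the negative half of Theorem 3 adapt the reflected-window construction of Grohs and Liehr [13], [14].

## II. Discretization

Let $r:=e^{2a}$. For $\mathbf w\in\ell^2(\mathbb Z)$, the function
$$F_{\mathbf w}(z):=\sum_n w_ne^{-an^2}z^n$$
is holomorphic on $\mathbb C\setminus\{0\}$. For real $\xi$ and $t$, we set

$$V_{\mathbf w}(\xi,t):=\sum_n w_ne^{-a(n-\xi)^2}e^{int}=e^{-a\xi^2}F_{\mathbf w}(r^\xi e^{it}),$$

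$$[\mathbf w]_\xi^2:=\|V_{\mathbf w}(\xi,\cdot)\|^2=\sum_n|w_n|^2e^{-2a(n-\xi)^2}.$$

We let $\langle\cdot,\cdot\rangle_0$ be the inner product of the norm $[\cdot]_0$. Note that $[\mathbf w]_\xi\le\|\mathbf w\|$ and $\|P_M\mathbf w\|\le e^{aM^2}[\mathbf w]_0$. Applying the Cauchy–Schwarz inequality separately to $n\ge\xi$ and $n<\xi$ gives

$$|V_{\mathbf w}(\xi,t)|+|\partial_\xi V_{\mathbf w}(\xi,t)|\le C\left([\mathbf w]_{\xi-1}+[\mathbf w]_{\xi+1}\right). \tag{4}$$

Let $\mathbf u:=\widehat f$. Then $S_{m_a}f(\omega,t)=|V_{\mathbf u}(\omega,t)|^2=A_\omega(e^{it})$, where, with $F^*(z):=\overline{F(1/\bar z)}$,

$$A_0(z)=F_{\mathbf u}(z)F^*_{\mathbf u}(z),\qquad A_1(z)=r^{-1}F_{\mathbf u}(rz)F_{\mathbf u}^*(z/r).$$

Define the antisymmetric bilinear map

$$W_{\mathbf x,\mathbf y}(z):=F_{\mathbf x}(z)F_{\mathbf y}(r^2z)-F_{\mathbf x}(r^2z)F_{\mathbf y}(z).$$

For every $\mathbf w$, we then have

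$$A_0(z)F_{\mathbf w}(r^2z)-rA_1(rz)F_{\mathbf w}(z)=F^*_{\mathbf u}(z)W_{\mathbf u,\mathbf w}(z). \tag{5}$$

The left side is linear in $\mathbf w$ and vanishes at $\mathbf w=\mathbf u$. To approximate it from (2), let

$$\widetilde A_\omega(z):=\sum_{|p|<L/2}\Big(\frac1L\sum_{\ell}Y_{\omega,\ell}e^{-2\pi ip\ell/L}\Big)z^p,\qquad \bar Y:=\frac1L\sum_\ell Y_{0,\ell},$$

$$(T\mathbf w)(z):=\widetilde A_0(z)F_{\mathbf w}(r^2z)-r\widetilde A_1(rz)F_{\mathbf w}(z). \tag{6}$$

Throughout, $\varepsilon:=e^{-aL^2/8}$. The following lemma bounds the effect of aliasing and noise.

**Lemma 1.** *Under the hypotheses of Theorem 1, $|\bar Y-[\mathbf u]_0^2|\le e^{CL}\varepsilon\tau$, and for all $\mathbf w\in\ell^2$,*

$$\|T\mathbf w-F^*_{\mathbf u}W_{\mathbf u,\mathbf w}\|\le e^{CL}\varepsilon\tau\left([\mathbf w]_0+[\mathbf w]_2\right).$$

*Proof.* The $p$-th Laurent coefficient of $A_\omega$ is

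$$\alpha_p=e^{-ap^2/2}\sum_nu_{n+p}\overline{u_n}\,e^{-2a(n-\omega+p/2)^2}.$$

If $|p|\ge L/2>2M$, then $n$ or $n+p$ lies outside $[-M,M]$. Hence $|\alpha_p|\le2e^{-ap^2/2}e^L\tau$. For $|p|<L/2$, the $p$-th coefficient of $\widetilde A_\omega$ is within $\|\boldsymbol\eta\|_\infty\le\varepsilon\tau$ of $\sum_j\alpha_{p+jL}$. Summing these bounds gives $|A_\omega-\widetilde A_\omega|\le e^{CL}\varepsilon\tau$ on $1\le|z|\le r$. The first claim follows by averaging over the unit circle, and the second follows from (5). ☐

---

**Algorithm 1** Recovery from Two Frequencies

**Inputs**

1) The $2\times L$ matrix $\mathbf Y$ in (2).
2) An integer $M<L/4$.

**Steps**

1) Compute $\bar Y$ and the operator $T$ in (6). If $\bar Y\le0$, return $f_e=0$.
2) Set $N_1=L/6+M/3$ and $\varepsilon_1=e^{-2aN_1^2}$.
3) Among vectors $\mathbf v=(v_n)_{|n|\le L}$ with $[\mathbf v]_0^2=\bar Y$, find one that minimizes
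$$\|Q_M\mathbf v\|^2+\frac{\|T\mathbf v\|^2}{\varepsilon_1^2\bar Y}.$$
This is a generalized Hermitian eigenvector problem of size $2L+1$.

**Output**

$f_e(x)=\sum_{|n|\le M}v_ne^{inx}$.

---

## III. Nearly Elliptic Quotients

In this section, we show that $W_{\mathbf x,\mathbf y}$ can be very small only if $\mathbf x$ and $\mathbf y$ are nearly parallel or have substantial tails.

The idea is as follows. If $W_{\mathbf x,\mathbf y}=0$, then $F_{\mathbf y}/F_{\mathbf x}$ is invariant under $z\mapsto r^2z$, so it is an elliptic function. If it is not constant, it has at least two poles in each period annulus. By Jensen's formula, two zeros of $F_{\mathbf x}$ per annulus exactly offset the factor $e^{-a\xi^2}$. Hence $V_{\mathbf x}$ cannot decay in both directions.

There is no slack in this count. Indeed, the measures $\delta_{\pi/2}\pm i\delta_{-\pi/2}$ have bounded Fourier coefficients and equal spectrograms at all integer frequencies. We make the argument quantitative with four preliminary lemmas.

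For $\mathbf w\ne0$, define the *depth* $h_{\mathbf w}(\xi)\ge0$ by
$$[\mathbf w]_\xi=e^{-ah_{\mathbf w}(\xi)^2}\|\mathbf w\|.$$

**Lemma 2.** *The function $h_{\mathbf w}$ is $1$-Lipschitz. Consequently,*

$$\left|\log\frac{[\mathbf w]_{\xi+s}}{[\mathbf w]_\xi}\right|\le a|s|\left(2h_{\mathbf w}(\xi)+|s|\right).$$

*Proof.* Let $\mathbb E$ be the average over $n$ with weights proportional to $|w_n|^2e^{-2a(n-\xi)^2}$. Then $(h_{\mathbf w}^2)'=-2\,\mathbb E(n-\xi)$ and $\mathbb E\,e^{2a(n-\xi)^2}=e^{2ah_{\mathbf w}^2}$. Jensen's inequality gives $|\mathbb E(n-\xi)|\le h_{\mathbf w}$. Thus $(h_{\mathbf w}^2+\gamma)^{1/2}$ is $1$-Lipschitz for every $\gamma>0$, and we let $\gamma\to0$. ☐

We will use Cartan's minimum modulus theorem [15, Ch. I, Theorem 11]. Let $g$ be holomorphic on $|\zeta|\le2e\rho$ with $g(0)=1$, and let $0<\kappa\le3e/2$. The theorem states that

$$\log|g(\zeta)|\ge-\Big(2+\log\frac{3e}{2\kappa}\Big)\log\max_{|\zeta'|=2e\rho}|g(\zeta')|$$

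for all $|\zeta|\le\rho$ outside a family of discs whose radii sum to at most $4\kappa\rho$. We fix $\rho:=4a+2\pi$ and $b:=1+e\rho/a$. We also let $J_{\mathbf w}(\xi)$ be the mean of $\log|V_{\mathbf w}|$ over $[\xi,\xi+2]\times[-\pi,\pi]$.

**Lemma 3.** *Let $\mathbf w\ne0$ and $H\ge1$, and suppose that $[\mathbf w]_{\xi_0+s}\le e^H[\mathbf w]_{\xi_0}$ for $|s|\le b$. Then, for $0<\delta\le\frac12$,*

$$|V_{\mathbf w}(\xi,t)|\ge\delta^{CH}[\mathbf w]_{\xi_0}\qquad(|\xi-\xi_0|\le2,\ |t|\le\pi)$$

*outside a family of discs whose radii sum to at most $\delta$. Moreover, $J_{\mathbf w}(\xi_0)\ge\log[\mathbf w]_{\xi_0}-CH$.*

*Proof.* The entire function $g(\zeta):=\sum_nw_ne^{-a(n-\xi_0)^2+(n-\xi_0)\zeta}$ satisfies
$$|g(2as+it)|=e^{as^2}|V_{\mathbf w}(\xi_0+s,t)|.$$
Choose $|t_0|\le\pi$ with $|g(it_0)|\ge[\mathbf w]_{\xi_0}$. By (4), $|g|\le Ce^H[\mathbf w]_{\xi_0}$ on $|\zeta-it_0|\le2e\rho$. The first claim follows from Cartan's theorem, applied to $g(it_0+\cdot)/g(it_0)$ with $\kappa=c\delta$. The exceptional discs have area at most $\pi\delta^2$, so integrating the distribution function of $\log|V_{\mathbf w}|$ gives the second claim. ☐

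The next lemma carries the smallness of $W_{\mathbf x,\mathbf y}$ from the unit circle to other circles.

**Lemma 4.** *The Laurent coefficients of $W_{\mathbf x,\mathbf y}$ satisfy*

$$|W_p|\le Ce^{-a(p-2)^2/2}\|\mathbf x\|\|\mathbf y\|. \tag{7}$$

*If $\|\mathbf x\|,\|\mathbf y\|\le1$, $N\ge1$ and $\|W_{\mathbf x,\mathbf y}\|\le e^{-2aN^2}$, then for $|\xi|\le N$ and all $t$,*

$$|V_{\mathbf x}(\xi,t)V_{\mathbf y}(\xi+2,t)-V_{\mathbf x}(\xi+2,t)V_{\mathbf y}(\xi,t)|\le CNe^{-2a(N-|\xi|)^2}.$$

*Proof.* If $n+n'=p$, then
$$e^{-an^2-an'^2}r^{2n'}=e^{4a}e^{-an^2-a(n'-2)^2}\le e^{4a}e^{-a(p-2)^2/2}.$$
This and the Cauchy–Schwarz inequality give (7).

For the second claim, write $\nu=p/2-1$ and $W_p=e^{-2a\nu^2}\beta_p$, so that $|\beta_p|\le C\min\{1,e^{2a(\nu^2-N^2)}\}$. The quantity to be bounded equals

$$e^{-a\xi^2-a(\xi+2)^2}|W_{\mathbf x,\mathbf y}(r^\xi e^{it})|\le\sum_p|\beta_p|e^{-2a(\xi-\nu)^2}.$$

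Each term with $|\nu|\le N$ is at most $Ce^{-2a(N^2+\xi^2-2\xi\nu)}\le Ce^{-2a(N-|\xi|)^2}$. The remaining terms sum to at most $Ce^{-2a(N-|\xi|)^2}$. ☐

We also need a stable form of the fact that no elliptic function has order one.

**Lemma 5.** *Let $\xi'\in[\xi,\xi+2]$ and $0<\gamma\le1$. Let $R$ be meromorphic near the annulus $r^\xi\le|z|\le r^{\xi+2}$, with at most one pole there, counted with multiplicity. If there is a pole $z_0$, assume that $\log_r|z_0|$ has distance at least $\gamma$ from $\xi$, $\xi'$ and $\xi+2$. If $|R(r^2z)-R(z)|\le\delta$ on $|z|=r^\xi$, then for some $\lambda\in\mathbb C$,*

$$\|R(r^{\xi'}\cdot)-\lambda\|\le C\delta/\gamma.$$

*Proof.* Write $R(z)=\beta z_0/(z-z_0)+\sum_nb_nz^n$, omitting the first term if there is no pole. The function $z_0/(z-z_0)$ has mean $-1$ on the inner circle and mean $0$ on the outer circle, so $|\beta|\le\delta$. The first term is therefore at most $C\delta/\gamma$ on all three circles. By Parseval's identity,
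$$\sum_n|b_n|^2r^{2n\xi}|r^{2n}-1|^2\le C\delta^2/\gamma^2.$$
Since $r^{n\xi'}\le Cr^{n\xi}|r^{2n}-1|$ for $n\neq0$, we may take $\lambda=b_0$. ☐

We can now prove the key estimate.

**Lemma 6.** *There is a constant $C_0$, depending only on $a$, with the following property. Let $N>M\ge2$ and $N-M\ge C_0\log N$. Suppose that $\|\mathbf x\|=1\ge\|\mathbf y\|$, that $[\mathbf x]_0\le[\mathbf y]_0$, and that*

$$|\langle\mathbf x,\mathbf y\rangle_0|\le e^{-2aN^2},\qquad\|W_{\mathbf x,\mathbf y}\|\le e^{-2aN^2}.$$

*Then $\|Q_M\mathbf x\|^2\ge c\,(N-M)/N$.*

*Proof.* Let
$$\Delta:=(N-M)/4,\qquad h(\xi):=N-\Delta-|\xi|,\qquad J:=J_{\mathbf x}.$$
Suppose that $\|Q_M\mathbf x\|^2\le c_0\Delta/N$, where $c_0\le1$. We will reach a contradiction when $c_0$ is small and $C_0$ is large. The other constants below do not depend on these two, and a large $C_0$ forces $\Delta$ and $N$ to be large.

*Step 1: A point where $J$ is large.* Let $G_n:=\sup_{|s|\le b}[\mathbf x]^2_{n+s}$. Then $\sum_{|n|\le M}(G_n+1/N)\le C$, while $\|P_M\mathbf x\|^2\ge\frac12$. So some $|n_0|\le M$ satisfies
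$$[\mathbf x]_{n_0}^2\ge|x_{n_0}|^2\ge c\,(G_{n_0}+1/N).$$
Lemma 3, with $H=C$, gives

$$e^{2J(n_0)}\ge c/N. \tag{8}$$

We also have $h_{\mathbf x}(n_0)\le C\sqrt{\log N}\le\Delta$. Therefore, by Lemma 2,

$$h_{\mathbf x}(\xi)\le h(\xi)-2\Delta\quad\text{for all $\xi$ between $0$ and $n_0$.} \tag{9}$$

*Step 2: An interval at whose ends $J$ is small.* By Jensen's inequality, $e^{2J(\xi)}\le\frac12\int_\xi^{\xi+2}[\mathbf x]_s^2\,ds$. Moreover,

$$\int_{|s|\ge M+\Delta-2}[\mathbf x]_s^2\,ds\le C\|Q_M\mathbf x\|^2+Ce^{-2a(\Delta-2)^2}.$$

By averaging, there are points $K_\pm\in\pm[M+\Delta,M+2\Delta]$ with $e^{2J(K_\pm)}\le Cc_0/N+N^{-2}$.

Let $I=[\xi_-,\xi_+]$ be the connected component of
$$\{\xi\in[K_-,K_+]:h_{\mathbf x}(\xi)\le h(\xi)\}$$
that contains $0$. By (9) and Lemma 2, $I$ contains $n_0$ and $[0,1]$. Note that $h\ge\Delta$ on $I$.

If an endpoint $\xi_\pm$ is not $K_\pm$, then $h_{\mathbf x}(\xi_\pm)=h(\xi_\pm)\ge\Delta$, and Lemma 2 gives $J(\xi_\pm)\le-a(\Delta-2)^2$. So in either case,

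$$e^{2J(\xi_\pm)}\le Cc_0/N+N^{-2}. \tag{10}$$

*Step 3: The quotient is nearly periodic.* Let $I^+:=[\xi_-,\xi_++2]$. At each integer $j$ within distance $1$ of $I^+$, Lemma 2 allows us to apply Lemma 3 with $H=Ch(j)$ and $\delta=N^{-3}$. Projecting the exceptional discs onto the $\xi$-axis, we obtain a set $B$ of measure less than $1/N$ such that

$$\min_t|V_{\mathbf x}(\xi,t)|\ge N^{-Ch(\xi)}[\mathbf x]_\xi\qquad(\xi\in I^+\setminus B). \tag{11}$$

By (4) and Lemma 2, $|\partial_\xi V_{\mathbf x}|\le e^{Ch(\xi)}[\mathbf x]_\xi$ within distance $1$ of such a $\xi$. Hence every zero $z_0$ of $F_{\mathbf x}$ satisfies

$$\big|\log_r|z_0|-\xi\big|\ge N^{-Ch(\xi)}\qquad(\xi\in I^+\setminus B). \tag{12}$$

Call $\xi\in I$ *good* if neither $\xi$ nor $\xi+2$ lies in $B$, and let $R:=F_{\mathbf y}/F_{\mathbf x}$. Let $\xi$ be good, and write $h=h(\xi)$. Both $[\mathbf x]_\xi$ and $[\mathbf x]_{\xi+2}$ are at least $e^{-a(h+2)^2}$. So Lemma 4 and (11) show that, on $|z|=r^\xi$,

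$$|R(r^2z)-R(z)|\le N^{Ch}e^{2a(h+2)^2-2a(h+\Delta)^2}\le N^{Ch}e^{-4a\Delta h}. \tag{13}$$

Since $4\Delta\ge C_0\log N$, each bound of this form is at most $N^{-3}$ when $C_0$ is large.

*Step 4: Counting zeros.* Let $Z(\xi)$ be the number of zeros of $F_{\mathbf x}$ in $r^\xi\le|z|\le r^{\xi+2}$, counted with multiplicity. We claim that $Z(\xi)\ge2$ for every good $\xi$.

Suppose that $\xi$ is good and $Z(\xi)\le1$. Since $B$ has measure less than $1/N$, we can choose $\sigma\in[0,1/N]$ so that $\sigma+2\mathbb Z$ misses $B$. Let $\xi'$ be the point of $\sigma+2\mathbb Z$ in $[\xi,\xi+2)$. By Lemma 5, (12) and (13), there is a $\lambda$ with
$$\|R(r^{\xi'}\cdot)-\lambda\|\le N^{Ch(\xi)}e^{-4a\Delta h(\xi)}\le N^{-3}.$$

We can pass from $\xi'$ to $\sigma$ in at most $N$ steps of length $2$, each with a good left endpoint. Thus (13) gives $\|R(r^\sigma\cdot)-\lambda\|\le2N^{-2}$.

Since $[\mathbf x]_\sigma\ge e^{-aN^2}$, splitting the series for $V_{\mathbf x}$ at $|n-\sigma|=N$ shows that $|V_{\mathbf x}(\sigma,t)|\le C\sqrt N[\mathbf x]_\sigma$. Therefore

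$$[\mathbf y-\lambda\mathbf x]_\sigma\le CN^{-3/2}[\mathbf x]_\sigma. \tag{14}$$

On the other hand, $[\mathbf x]_0\ge e^{-a(N-\Delta)^2}$, so $|\langle\mathbf x,\mathbf y\rangle_0|\le\frac12[\mathbf x]_0^2$. It follows that

$$[\mathbf y-\lambda\mathbf x]_0^2\ge(1-|\lambda|+|\lambda|^2)[\mathbf x]_0^2\ge\tfrac14(1+|\lambda|)^2[\mathbf x]_0^2.$$

As $\|\mathbf y-\lambda\mathbf x\|\le1+|\lambda|$, both $\mathbf x$ and $\mathbf y-\lambda\mathbf x$ have depth at most $N$ at $0$. Since $\sigma\le1/N$, Lemma 2 now gives $[\mathbf y-\lambda\mathbf x]_\sigma\ge c[\mathbf x]_\sigma$. This contradicts (14) and proves the claim.

*Step 5: Convexity.* By Jensen's formula, the mean of $\log|F_{\mathbf x}|$ over $|z|=r^\xi$ is a continuous, piecewise linear function of $\xi$, whose slope increases by $2a$ at each zero. Hence $J'$ is locally Lipschitz, and
$$J''(\xi)=a\,(Z(\xi)-2)\quad\text{almost everywhere.}$$
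By Step 4, $J''\ge0$ on $I$ outside a set of measure at most $2/N$, and $J''\ge-2a$ on that set. Since $I$ has length at most $2N$, we obtain
$$J(n_0)\le\max\{J(\xi_-),J(\xi_+)\}+C.$$
By (8) and (10), this gives $c\le Cc_0+C/N$, which is false for small $c_0$ and large $C_0$. ☐

## IV. Error Analysis

We will apply Lemma 6 to the difference and the sum of the true and computed coefficients.

*Proof of Theorem 1.* Write $Q=Q_M$ and $N:=L/12+2M/3$. The numbers $M<N<N_1<L/4$ are equally spaced, with gap $(L-4M)/12$, and $N_1\ge L/6$. So, if $C_1$ is large enough, Lemma 6 applies to $M$ and $N$, and

$$L^{CL}\varepsilon\le\varepsilon_1,\qquad L^{CL}\varepsilon_1\le e^{-2aN^2} \tag{15}$$

for each of the finitely many constants $C$ arising below.

*The case of negligible data.* Suppose that $[\mathbf u]_0^2\le\varepsilon_1\tau$. By Lemma 1, $\bar Y\le2\varepsilon_1\tau$. So $\|P_Mf\|^2$ and $\|f_e\|^2$ are both at most $2e^{2aM^2}\varepsilon_1\tau\le e^{-2L}\tau$.

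If $\tau<e^{-2L}$, this gives $\|f\|+\tau<3e^{-2L}$, contrary to (3). Thus $\tau\ge e^{-2L}$. Both norms are then at most $\tau$, and the error is at most $3\tau$.

*Bounds on the minimizer.* From now on, assume that $[\mathbf u]_0^2>\varepsilon_1\tau$. By Lemma 1 and (3),

$$\tfrac12[\mathbf u]_0^2\le\bar Y\le2[\mathbf u]_0^2,\qquad\tau^2\le e^L\varepsilon^{-1}[\mathbf u]_0^2. \tag{16}$$

Consider any $\mathbf w$ with $[\mathbf w]_0\ge\frac12[\mathbf u]_0$ and $\|Q\mathbf w\|\le3\tau$. Then
$$\|\mathbf w\|\le e^{aM^2}[\mathbf w]_0+3\tau\le e^{CL^2}[\mathbf w]_0.$$
So $h_{\mathbf w}(0)\le CL$, and Lemma 2 gives

$$[\mathbf w]_s\le e^{CL}[\mathbf w]_0\qquad(|s|\le b). \tag{17}$$

This applies to $\mathbf u$. By (4), we get $|F_{\mathbf u}^*|=|F_{\mathbf u}|\le e^{CL}[\mathbf u]_0$ on the unit circle.

Let $\mathbf u':=P_L\mathbf u$. For $s\in\{0,2\}$, we have $[\mathbf u-\mathbf u']_s\le e^{-a(L-2)^2}\tau$. Hence $[\mathbf u']_0\ge0.9[\mathbf u]_0$ by (16), and
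$$\|W_{\mathbf u,\mathbf u'}\|=\|W_{\mathbf u,\mathbf u'-\mathbf u}\|\le C\|\mathbf u\|e^{-a(L-2)^2}\tau\le\varepsilon\tau.$$
Lemma 1 and (17) now give $\|T\mathbf u'\|\le e^{CL}\varepsilon\tau[\mathbf u]_0$.

After multiplication by a factor of at most $2$, the vector $\mathbf u'$ is feasible in Step 3 of Algorithm 1. By (15), its objective value is then at most $5\tau^2$. So the minimizer $\mathbf v$ satisfies
$$\|Q\mathbf v\|\le3\tau,\qquad\|T\mathbf v\|\le3\varepsilon_1\tau\sqrt{\bar Y}.$$
Thus (17) applies to $\mathbf v$ as well, and Lemma 1 gives

$$\|F_{\mathbf u}W_{\mathbf u,\mathbf v}\|\le C\varepsilon_1\tau[\mathbf u]_0. \tag{18}$$

*Removing the factor $F_{\mathbf u}$.* Multiply $\mathbf v$ by a unimodular constant so that $\langle\mathbf u,\mathbf v\rangle_0\ge0$. Let
$$\mathbf x:=\mathbf u-\mathbf v,\qquad\mathbf y:=\mathbf u+\mathbf v,\qquad W:=W_{\mathbf x,\mathbf y}=2W_{\mathbf u,\mathbf v}.$$
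Then $[\mathbf x]_0\le[\mathbf y]_0$ and $\|Q\mathbf x\|,\|Q\mathbf y\|\le4\tau$. Also,

$$|\langle\mathbf x,\mathbf y\rangle_0|=|[\mathbf u]_0^2-\bar Y|\le\varepsilon_1\tau. \tag{19}$$

By (17) and Lemma 3, $|F_{\mathbf u}|\ge L^{-CL}[\mathbf u]_0$ on the unit circle outside a set $E$ of normalized measure at most $L^{-2}$.

Let $W^\flat$ consist of the terms of $W$ with $|p-2|\le L$. By (7), $\|W-W^\flat\|\le\varepsilon\|\mathbf x\|\|\mathbf y\|$. Since $\sup|W^\flat|^2\le(2L+1)\|W^\flat\|^2$, we have $\|W^\flat\|\le2\|W^\flat\mathbb 1_{E^c}\|$. Combining these facts with (18) yields

$$\|W\|\le L^{CL}\varepsilon_1\tau+3\varepsilon\|\mathbf x\|\|\mathbf y\|. \tag{20}$$

*Conclusion.* Since $\operatorname{dist}(f,f_e)\le\|\mathbf x\|+3\tau$, we may assume that $\|\mathbf x\|>\tau$. Then
$$\beta:=\max\{\|\mathbf x\|,\|\mathbf y\|\}\ge\max\{\|\mathbf u\|,\tau\}\ge e^{-L}/2.$$
Let $\mathbf x':=\mathbf x/\|\mathbf x\|$ and $\mathbf y':=\mathbf y/\beta$. By (15), (19) and (20), both $|\langle\mathbf x',\mathbf y'\rangle_0|$ and $\|W_{\mathbf x',\mathbf y'}\|$ are at most $e^{-2aN^2}$. Put
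$$\Gamma:=\sqrt{N/(N-M)}\le\sqrt{3L/(L-4M)}.$$

If $[\mathbf x']_0\le[\mathbf y']_0$, then Lemma 6 gives $\|\mathbf x\|\le C\Gamma\|Q\mathbf x\|$.

Otherwise, since $[\mathbf x]_0\le[\mathbf y]_0$, we must have $\beta=\|\mathbf y\|>\|\mathbf x\|$. Then Lemma 6, applied to the pair $(\mathbf y',\mathbf x')$, gives $\|\mathbf x\|<\|\mathbf y\|\le C\Gamma\|Q\mathbf y\|$.

In both cases, $\|\mathbf x\|\le C\Gamma\tau$. ☐

## V. Optimality

If $f$ and $g$ have the same measurements, then every method has error at least $\frac12\operatorname{dist}(f,g)$ on one of them. We will also use the following consequence of [12]: if the moduli of $n$ linear functionals determine every vector of $\mathbb C^d$ up to a global phase, then

$$n\ge4d-2\log_2d-3. \tag{21}$$

*Proof of Theorem 2.* (a) Take $M=\lfloor kL/(4k+4)\rfloor$ and $\tau=(M+1)^{-k}$. For large $L$, the hypotheses of Theorem 1 hold for every $f\in\mathcal F_k$. The claim follows because $\tau\le e(4/L)^k$ and $L/(L-4M)\le k+1$.

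(b) Suppose that (21) fails for $n=2L$ on some $d$-dimensional space of functions. Then this space contains $f$ and $g$ with equal measurements and $ff^*-gg^*\neq0$. This Hermitian operator has at most one positive and one negative eigenvalue, and the squared measurements are linear in $ff^*$. By diagonalizing it, we may take $f\perp g$, with $f$ and $g$ not both zero. Then $\operatorname{dist}(f,g)\ge\max\{\|f\|,\|g\|\}$.

Applying this to the range of $P_M$, and scaling the maximum to $1$, proves the second assertion.

For the first, let $X_D$ be the space of trigonometric polynomials of degree at most $D$ whose derivatives of orders $0,\dots,k$ vanish at $\pi$. Extended by zero outside $[-\pi,\pi]$, they belong to $\mathcal C^k(\mathbb R)$. Since $\dim X_D\ge2D-k$, the inequality (21) fails for some $D=L/4+O(k+\log L)$. Scale the resulting pair so that $\max\{\|f\|,\|g\|\}=D^{-k}$. Then both functions lie in $\mathcal F_k$, and the error on one of them is at least $\frac12D^{-k}$.

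(c) Let $\widetilde m(x):=\overline{m(-x)}$. Let $\phi\ne0$ be real, smooth, $2\pi$-periodic and supported in $(0,\pi)+2\pi\mathbb Z$. Put $\psi(x):=\phi(L(x-\pi))$ and, on $[-\pi,\pi]$,
$$f(x):=\widetilde m(x)\psi(x),\qquad g(x):=\widetilde m(x)\psi(-x).$$
These functions have disjoint supports and vanish near $\pm\pi$.

Each shift $t=2\pi\ell/L$ is a period of $\psi$. So the substitution $x\mapsto t-x$ shows that the integral in (1) for $g$ is $e^{-i\omega t}$ times the conjugate of the integral for $f$. Thus $f$ and $g$ have the same measurements.

As $L\to\infty$, we have $\|f\|\to\|m\|\|\phi\|$, while the $k$-th derivatives of $f$ and $g$ are $O(L^k)$. Multiplying both functions by a small multiple of $L^{-k}$ proves the claim.

(d) We have $S_mf(\omega,t)=|Uf(t)|^2$, where
$$Uf(t):=\sum_n\widehat f(n)\widehat m(\omega-n)e^{int}.$$
Take $D=k+2$. If $U$ is not injective on $X_D$, then some nonzero $f\in\mathcal F_k$ has the same measurements as $0$.

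Otherwise, $UX_D\cap\overline{UX_D}$ has dimension at least $2D-2k-1\ge2$ and is closed under conjugation. It therefore contains linearly independent real functions $p_1$ and $p_2$. The preimages of $p_1\pm ip_2$ have equal measurements and are not proportional. After a common rescaling, they lie in $\mathcal F_k$. ☐

*Proof of Theorem 3.* Suppose that $\Omega-\Omega$ generates $\mathbb Z^q$, and that $f$ and $g$ have the same measurements. Define the entire function
$$F(\zeta):=\sum_{j\in\mathbb Z^q}\widehat f(j)e^{-a|j|^2+2aj\cdot\zeta},$$
and define $G$ from $g$ in the same way. Then $|F|=|G|$ on $\omega+i\mathbb R^q$ for each $\omega\in\Omega$. If one of them vanishes identically, then so does the other.

Otherwise, the identity theorem shows that $R:=G/F$ satisfies
$$R(\zeta)\overline{R(2\omega-\bar\zeta)}=1\qquad(\omega\in\Omega).$$
Thus every vector of $2(\Omega-\Omega)$, and hence of $2\mathbb Z^q$, is a period of $R$.

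Fix $\zeta_2,\dots,\zeta_q$. Then $F=F_{\mathbf u}(r^{\zeta_1})$ and $G=F_{\mathbf v}(r^{\zeta_1})$ for some $\mathbf u,\mathbf v\in\ell^2$ with $W_{\mathbf u,\mathbf v}=0$. If these were linearly independent, their span would contain unit vectors $\mathbf x,\mathbf y$ with $\langle\mathbf x,\mathbf y\rangle_0=0$ and $[\mathbf x]_0\le[\mathbf y]_0$. Lemma 6, with $N=2M$, would give $\|Q_M\mathbf x\|\ge c$ for all large $M$, which is impossible.

So $F\partial_1G=G\partial_1F$, and the same holds in every variable. Hence $R$ is a constant, necessarily of modulus one.

Conversely, suppose that $\Omega-\Omega$ generates a proper subgroup, and let $m\ne0$. After modulating $f$, we may assume that $0\in\Omega$. Choose $s\notin2\pi\mathbb Z^q$ with $e^{i\omega\cdot s}=1$ for all $\omega\in\Omega$. For $s'\in\{0,s\}$, the substitution $x\mapsto s'+t-x$ shows that

$$e^{i\omega\cdot t/2}\int_{[-\pi,\pi]^q}\widetilde m(x-s')m(x-t)e^{-i\omega\cdot x}dx$$

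is real for all $\omega\in\Omega$ and all $t$. Therefore the two functions $\widetilde m\pm i\widetilde m(\cdot-s)$ have equal measurements.

They are not proportional unless $\widetilde m(\cdot-s)=\lambda\widetilde m$ for some $\lambda$. In that case, choose $j\in\mathbb Z^q$ with $e^{ij\cdot s}\ne\lambda$. Then $\widehat m(\omega-j)=0$ for all $\omega\in\Omega$, so $e^{ij\cdot x}$ has the same measurements as $0$. ☐

## VI. Future Work

The main question left open is stability. We do not know whether some other fixed grating allows recovery from boundedly many frequencies with noise amplification that is only polynomial in $L$. We also do not know whether the factor $\sqrt{L/(L-4M)}$ in Theorem 1 is necessary. It accounts for the gap of order $\sqrt k$ between parts (a) and (b) of Theorem 2. Finally, Theorem 3 gives uniqueness only, and it would be interesting to have an analogue of Theorem 1 for three frequencies in the plane.
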